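# Nuisance Complexity in Self-Controlled Case Series: Sharp PAC-Causal Bounds with Several Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Causal (PACC) learnability bounds the sample size needed for a causal target in terms of identification strength, target complexity and nuisance complexity. Its general lower bound covers only the first factor. We determine the cost of the third for the self-controlled case series, when baseline incidence varies over $k$ periods of several time scales, such as age and calendar time. The target is a scalar, and its identification strength is bounded below uniformly in $k$. With two time scales, the optimal number of cases has order $k^{1-1/r}$. The integer $r$ is given by an explicit formula, and $1/r$ is comparable to the square root of the identification strength. With three or more time scales, the optimal order is $k/\log k$ at every sufficiently small fixed accuracy. In both settings the upper and lower bounds match jointly in $k$ and in the confidence level.

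## 1 Introduction

The self-controlled case series (SCCS) estimates the effect of a transient exposure by comparing periods within one person's follow-up (Farrington, 1995). The comparison removes every confounder that is constant in time. It does not remove age or calendar time, which advance during follow-up and can affect both exposure and incidence (Whitaker et al., 2006). We call such a time scale a *clock*. Time since diagnosis or enrollment is a further example.

Wei, Jha and Page (2025) introduced PACC learnability and proved a general sufficient bound with three factors. They showed that no learner escapes the identification factor, and left the necessity of the other two open. In their SCCS example the baseline is constant, so there is no nuisance cost. In their instrumental-variable example, a tailored estimator lowers the nuisance dimension $k$ to $\sqrt k$ in the terms that depend on accuracy. These examples raise a question: **how much of the nuisance cost can a learner avoid when a self-controlled study must adjust for several clocks?**

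We give a sharp answer, summarized in Table 1. With two clocks, the learner can save a power of $k$, and the identification strength decides which power. With three clocks, it can save a factor of $\log k$ and no more. The general bound of Wei et al. requires the nuisance to be learned. Here that requirement can be dropped, but the cost in $k$ cannot be lowered to any fixed power below one.

**Table 1.** Optimal number of cases at fixed accuracy $\epsilon$ and fixed confidence. Each of the $d$ clocks changes log incidence by at most $H$ per period.

| Clocks | Accuracy | Order in $k$ | Result |
|---|---|---|---|
| none | small $\epsilon$ | $1$ | Wei et al. (2025) |
| $d\ge2$ | $\epsilon>dH$ | $1$ | Theorems 2 and 3 |
| $d=2$ | $\epsilon<2H$ | $k^{1-1/r}$, with $r$ as in (5) | Theorem 2 |
| $d\ge3$ | $\epsilon<(d-2)H$ | $k/\log k$ | Theorem 3 |
| $d\ge3$, weak contrast | $\epsilon<dH$ | $k/\log k$ | Theorem 3 |

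The paper makes three contributions. The first is a lower bound that turns a cut condition on a finite graph into a sample-size barrier. The second is a learner that uses $O(k/\log k)$ cases for any fixed number of clocks. The third is the exact exponent for two clocks, which a ratio of two counts attains.

## 2 Self-Controlled Case Series with Several Clocks

Following Wei et al. (2025), $n^*_{\mathrm{PACC}}(\epsilon,\delta)$ is the least number of i.i.d. cases from which some learner estimates the target within $\epsilon$, with probability at least $1-\delta$, under every model in the class. Learners may randomize. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, may depend on $\epsilon$ and on the parameters $\kappa,B,H,L,d$ below. They never depend on $k$, on $\delta$, or on the particular model.

### 2.1 Model and PACC Components

**Model setup.** There are $d\ge2$ clocks, each with periods $1,\dots,k$. A case is followed for $L$ consecutive periods, where $2\le L\le k$. We observe its clock readings at entry $s\in\{0,\dots,k-L\}^d$, its exposure history $x\in\{0,1\}^L$, and the period $T\in\{1,\dots,L\}$ of its single event. Conditioning on the event cancels the individual's own baseline rate and leaves

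$$
P(T=l\mid s,x)\ \propto\ \exp\Big\{\beta x(l)+\sum_{j=1}^d a_j(s_j+l)\Big\}. \tag{1}
$$

The target is the log relative incidence $\beta$, which is causal under the usual SCCS assumptions. The clock effects $a_j$ are unknown. So is the *design* $\mu$, the law of $(s,x)$ among cases, since it depends on the unknown individual baseline rates.

For $y\in\mathbb R^L$, let $\operatorname{var}(y)$ be the variance of a uniformly chosen entry.

**Definition 1 (Adjusted contrast).** The adjusted contrast of a design is

$$
\kappa(\mu)=\inf_{g_1,\dots,g_d}\ \mathbb E_\mu\operatorname{var}\Big(x-\sum_{j=1}^d g_j(s_j+\cdot)\Big).
$$

Without clocks, this is the contrast $\mathbb E[W(1-W)]$ of Wei et al., where $W$ is the exposed fraction of follow-up. Our class $\mathcal M$ consists of all models (1) with

$$
|\beta|\le B,\qquad |a_j(t+1)-a_j(t)|\le H\ \text{ for all } j,t,\qquad \kappa(\mu)\ge\kappa .
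$$

Throughout, $H>0$, $0<\kappa\le1/20$, $0<\epsilon<B$ and $0<\delta\le1/8$.

**PACC components.** The identification strength $S_{\mathcal M}(\epsilon)$ is the infimum of the squared Hellinger distance $h^2$ over pairs of models whose targets differ by more than $\epsilon$. The target complexity $C_{\mathrm{tar}}(\epsilon)$ is the largest log covering number, at Hellinger radius $c_0\sqrt{S_{\mathcal M}(\epsilon)}$, of a family in which only $\beta$ varies. Here $c_0$ is a small universal constant.

**Proposition 1 (PACC components).** With constants depending only on $B,H,L,d$,

$$
S_{\mathcal M}(\epsilon)\asymp\kappa\epsilon^2,\qquad
C_{\mathrm{tar}}(\epsilon)\lesssim\log\Big(2+\frac1{\kappa\epsilon^2}\Big),\qquad
n^*_{\mathrm{PACC}}(\epsilon,\delta)\gtrsim\log\frac1\delta .
$$

Any growth of the sample size with $k$ is therefore due to the nuisance.

### 2.2 A General Nuisance Barrier

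Our hard designs come from graphs. A node is a type of case, and an edge is a stretch of one clock that two types share. For a set $A$ of nodes, $\partial A$ denotes the edges with exactly one end in $A$. Define step vectors by $\chi_i(l)=\mathbf 1\{l>i\}$.

**Definition 2 (Scaffold).** A scaffold is a finite simple $d$-regular bipartite graph $\Gamma$ with a label $\sigma(\tau)\in\{0,\dots,L-1\}$ on each of its $|\Gamma|$ nodes $\tau$. Nodes with a nonzero label are *marked*. If $q_i$ is the fraction of nodes with label $i$, set $\kappa_\Gamma=\operatorname{var}(\sum_{i\ge1}q_i\chi_i)$. The scaffold is *$(r,b,\zeta)$-opaque* if every connected set of marked nodes has fewer than $r$ nodes, and every connected set $A$ of fewer than $r$ nodes satisfies

$$
b\,|A\cap\sigma^{-1}(i)|+\zeta|A|\ \le\ H\,|\partial A|\qquad\text{for all } i\ge1. \tag{2}
$$

Condition (2) lets the clocks imitate an exposure effect of size $b$, with slack $\zeta$, on every small part of the design. Positivity of $\kappa_\Gamma$ prevents them from doing so on the whole design.

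**Proposition 2 (Nuisance barrier).** Let $r\ge3$ be an integer, and let $\epsilon<b\le B$, $\zeta>0$ and $0<\gamma\le1$. Suppose that $\Gamma$ is $(r,b,\zeta)$-opaque and $\kappa_\Gamma\ge(1+\gamma)\kappa$. If $k\ge L|\Gamma|\log(1/\delta)$, then

$$
n^*_{\mathrm{PACC}}(\epsilon,\delta)\ \ge\ \frac cr\,k^{1-1/r}\{\log(1/\delta)\}^{1/r},
$$

where $c>0$ depends only on $\zeta,\gamma,B,H,L,d$.

The proof, in Appendix B, compares $\beta=b$ with $\beta=-b$. To each design it adds a small proportion of cases whose outcomes either value can explain. These are chosen to cancel all evidence carried by fewer than $r$ linked cases. Their proportion can be arbitrarily small, which yields the exact exponent in Section 3. The constant $c$ is free of $r$, which yields the exact logarithm in Section 4.

### 2.3 A General Sufficient Bound

**Reduction to comparisons.** For each case, draw $J$ uniformly from $\{1,\dots,L-1\}$, and keep the case if $T\in\{J,J+1\}$. A kept case gives a *comparison* $(V_1,\dots,V_d,Z,Y)$, where

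$$
V_j=(j,s_j+J),\qquad Z=x(J+1)-x(J),\qquad Y=\begin{cases}+1,&T=J+1,\\-1,&T=J.\end{cases}
$$

We call the pairs $(j,t)$ *vertices* and write $u(j,t)=a_j(t+1)-a_j(t)$. Let $\pi$ be the law of a comparison. Set

$$
p_0=L^{-1}e^{-B-dHL},\qquad q=\sqrt{12\kappa/(L^2-1)} .
$$

Every probability in (1) is at least $p_0$.

**Lemma 1.** Under $\pi$, the conditional log odds of $Y=1$ equal $\beta Z+\sum_j u(V_j)$. For every real function $g$ on vertices and every $\theta\ge0$, the residual $R=Z-\sum_j g(V_j)$ satisfies

$$
q^2\ \le\ \theta^2+\frac{L}{p_0}\,\mathbb E_\pi\big[R^2\,\mathbf 1\{|R|>\theta\}\big]. \tag{3}
$$

If $n\ge\log(1/\delta)$, then $O(n)$ cases supply $n$ i.i.d. comparisons, except with probability $\delta/4$.

**Theorem 1 (General sufficient bound).** For every $d\ge2$,

$$
n^*_{\mathrm{PACC}}(\epsilon,\delta)\ \lesssim\ \frac{k}{\log\{1+k/\log(1/\delta)\}} . \tag{4}
$$

At fixed $\delta$ and large $k$, such a sample misses almost every period of every clock. The learner therefore estimates the population profile likelihood directly. A bounded number of gradient steps approximates this quantity by an expectation over a finite tree of linked comparisons. That expectation is estimated with signed weights of the kind used for unseen species. Appendix C gives the proof.

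## 3 Two Clocks

Let $d=2$, and call the clocks age and calendar time. Define

$$
M=\Big\lfloor\frac{2H}{\epsilon}\Big\rfloor,\qquad
r=1+\Big\lfloor\frac Mq\Big\rfloor
=1+\Bigg\lfloor\Big\lfloor\frac{2H}{\epsilon}\Big\rfloor\sqrt{\frac{L^2-1}{12\kappa}}\Bigg\rfloor. \tag{5}
$$

**A chain estimator.** Each comparison is an edge between an age vertex and a calendar vertex. Traversed from age to calendar time, it has *gain* $Z$ and *response* $Y$. Traversed the other way, it has gain $-Z$ and response $-Y$. A *chain* is a walk along at most $r$ distinct comparisons whose gains sum to $M+1$.

Along a chain, the clock effects cancel at every interior vertex. Given the vertices and gains,

$$
\log\frac{P(\text{all responses are }+1)}{P(\text{all responses are }-1)}=(M+1)\beta+\xi,\qquad|\xi|\le2H, \tag{6}
$$

where $\xi$ comes from the two ends. Without looking at the responses, choose a maximal family of chains that share no comparison. Let $N_+$ and $N_-$ count the chains whose responses are all $+1$ and all $-1$. Return

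$$
\widehat\beta=\frac1{M+1}\log\frac{N_+}{N_-},
$$

or $0$ if either count is zero.

**Theorem 2 (Exact exponent for two clocks).** Let $d=2$, and suppose that neither $2H/\epsilon$ nor $M/q$ is a positive integer. Then

$$
n^*_{\mathrm{PACC}}(\epsilon,\delta)\ \asymp\ k^{1-1/r}\{\log(1/\delta)\}^{1/r}+\log(1/\delta).
$$

The chain estimator attains the upper bound, and does so also at the excluded values, where $r$ jumps.

For example, take $L=2$, $\kappa=1/20$ and $H=0.1$. The accuracies $0.25$, $0.15$, $0.08$ and $0.06$ then cost order $1$, $k^{2/3}$, $k^{4/5}$ and $k^{6/7}$ cases.

**Relation to the PACC factors.** As $\epsilon\to0$,

$$
\frac1r\ \sim\ \frac1H\sqrt{\frac{3\kappa\epsilon^2}{L^2-1}} .
$$

By Proposition 1, this is comparable to $\sqrt{S_{\mathcal M}(\epsilon)}$, with constants free of $\epsilon$ and $\kappa$. Identification strength thus enters the exponent of the nuisance dimension. In particular, for no $\alpha<1$ and no finite function $F$ is $F(\epsilon,\delta)\,k^\alpha$ a sufficient sample size for all $\epsilon$ and $k$.

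## 4 Three or More Clocks

A long chain has only two free ends, so the bias from the clocks stays bounded while the exposure signal accumulates. With three clocks, each comparison added to a tree of comparisons brings a new free end. Longer trees then need not help.

**Theorem 3 (Sharp rate for three or more clocks).** Let $d\ge3$. Suppose that either

1. $\epsilon<(d-2)H$, or
2. $\epsilon<dH$ and $\kappa\le d^{-8}/5$.

Then

$$
n^*_{\mathrm{PACC}}(\epsilon,\delta)\ \asymp\ \frac{k}{\log\{1+k/\log(1/\delta)\}} .
$$

If instead $\epsilon>dH$, then $n^*_{\mathrm{PACC}}(\epsilon,\delta)\asymp\log(1/\delta)$.

**Relation to unadjusted analysis.** Comparing adjacent periods while ignoring the clocks has bias at most $dH$ and needs a number of cases free of $k$. Under weak contrast, any fixed improvement on that accuracy costs order $k/\log k$. The same order then suffices for every fixed accuracy.

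## 5 Related Work

**Time adjustment and fixed effects.** Farrington and Whitaker (2006) fit SCCS with an unspecified age effect. Denz et al. (2026) cancel a common time effect by pairing individuals and taking a ratio of products of event counts. Charbonneau (2017) removes two sets of logit fixed effects by conditioning on four-cycles. The chain estimator uses the same cancellation on open paths, and accepts a bounded error at the ends. Bias corrections for two-way models (Fernández-Val and Weidner, 2016) assume many observations per effect, whereas our samples have fewer cases than effects.

Zeng et al. (2024) treat one categorical confounder with $k$ levels. They show that a homogeneous effect is estimable once $n\gg\sqrt k$. For the average of heterogeneous effects, they prove a lower bound of order $k/\log k$ and an upper bound of order $k$. In our model the effect is homogeneous, and the nearly linear cost comes from the crossing of the clocks.

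**Estimation from sublinear samples.** The closest analogue of Theorem 2 is due to Kong and Valiant (2018). They estimate the noise variance of a $k$-dimensional linear model with unknown covariance from $k^{1-\Theta(\sqrt\epsilon)}$ samples, with a lower bound that matches up to a constant factor in the accuracy. Theorem 2 concerns a nonlinear model and determines the exponent itself.

Several of our tools have established sources. Klusowski and Wu (2020) obtain lower bounds from random relabeling and matched subgraph counts. Kapralov et al. (2020) use graphs of high girth to show that approximating matching size needs $m^{1-o(1)}$ samples from a graph with $m$ edges. Step 2 of Appendix B is the cluster expansion of Kotecký and Preiss (1986), in the inductive form of Dobrushin (1996). Appendix C combines local simulation of an iterative algorithm (Parnas and Ron, 2007) with the polynomial weighting behind support-size estimation (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). The potential in Appendix D adapts the dynamic program for cycle means (Karp, 1978).

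## 6 Conclusion and Discussion

For SCCS with several clocks, nuisance complexity is unavoidable, and its order can be found exactly. It is $k^{1-1/r}$ for two clocks and $k/\log k$ for three or more, although identification strength and target complexity are controlled uniformly in $k$.

The results are sharp in $k$ and $\delta$ with the other parameters fixed. We have not optimized the constants, and those in Theorem 1 are too large for practical use. The lower bounds concern the worst unknown design with short, staggered follow-up. A known design, or follow-up that grows with $k$, may lead to different rates. For $d\ge3$, the range $(d-2)H\le\epsilon<dH$ is settled here only under weak contrast, and the boundary $\epsilon=dH$ is not treated.

## References

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2.

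Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. *The Econometrics Journal*, 20.

Denz, R., Saatkamp, F., Meiszl, K. and Timmesfeld, N. (2026). The symmetric pair matching design: a self-controlled method with automatic adjustment for time effects. arXiv:2608.25979.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations, Series 2*, 177.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Universität Halle-Wittenberg*, 12.

Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics*, 51.

Farrington, C. P. and Whitaker, H. J. (2006). Semiparametric analysis of case series data. *Journal of the Royal Statistical Society, Series C*, 55.

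Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics*, 192.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7.

Kapralov, M., Mitrović, S., Norouzi-Fard, A. and Tardos, J. (2020). Space efficient approximation to maximum matching size from uniform edge samples. *SODA*. arXiv:1907.05725.

Karp, R. M. (1978). A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23.

Klusowski, J. M. and Wu, Y. (2020). Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli*, 26. arXiv:1801.04339.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103.

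Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*, 113.

Parnas, M. and Ron, D. (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 381.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Wei, M., Jha, S. and Page, D. (2025). PAC-causal learnability: from identification to finite-sample guarantees. arXiv:2507.18903.

Whitaker, H. J., Farrington, C. P., Spiessens, B. and Musonda, P. (2006). Tutorial in biostatistics: the self-controlled case series method. *Statistics in Medicine*, 25.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

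# Supplementary Materials

## A Proofs for the PACC Components and the Reduction

**Proof of Proposition 1.** Let $p,p'$ be probability vectors with entries at least $p_0$. Then

$$
h^2(p,p')\asymp\sum_l(\log p_l-\log p'_l)^2\asymp\operatorname{var}(\log p-\log p').
$$

The second comparison holds because $\log p-\log p'$ has a nonnegative entry and a nonpositive entry. Two models with the same design therefore satisfy

$$
h^2\asymp\mathbb E_\mu\operatorname{var}\Big((\beta-\beta')x+\sum_j(a_j-a'_j)(s_j+\cdot)\Big)\ge\kappa(\beta-\beta')^2. \tag{7}
$$

If the designs differ, replace the second by the first. This moves the second law by $h(\mu,\mu')$, which is at most the distance between the two original laws. The triangle inequality then gives $S_{\mathcal M}(\epsilon)\gtrsim\kappa\epsilon^2$. When only $\beta$ varies, (7) also gives $h\lesssim|\beta-\beta'|$. A grid with spacing of order $\sqrt\kappa\,\epsilon$ thus bounds $C_{\mathrm{tar}}$.

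Now let $\chi=\chi_{\lfloor L/2\rfloor}$, so that $\operatorname{var}(\chi)\ge2/9$. Take $s=0$ and $a_j=0$. Let $x$ equal $\chi$ and $1-\chi$ with probability $9\kappa/4$ each, and $0$ otherwise. The vector $\mathbb Ex$ is constant, so $\kappa(\mu)=\mathbb E\operatorname{var}(x)\ge\kappa$. The pair $\beta=\pm\epsilon$ has $h^2\lesssim\kappa\epsilon^2$ by (7).

For the pair $\beta=\pm B$, the likelihood ratio of one case is at least $e^{-2B}$. The two errors of any test based on $n$ cases sum to at least $e^{-2Bn}$. A PACC learner gives a test whose errors sum to at most $2\delta$, so $n\gtrsim\log(1/\delta)$. ∎

**Proof of Lemma 1.** The log odds follow from (1). For $y\in\mathbb R^L$,

$$
\operatorname{var}(y)=\frac1{2L^2}\sum_{l,l'}(y_l-y_{l'})^2\le\frac{L^2-1}{12}\max_l(y_{l+1}-y_l)^2 .
$$

Apply Definition 1 to functions $g_j$ with increments $g(j,t)$. Writing $R_l$ for the residual at $J=l$, we obtain

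$$
q^2\le\mathbb E_\mu\max_lR_l^2\le\theta^2+\sum_{l<L}\mathbb E_\mu\big[R_l^2\mathbf 1\{|R_l|>\theta\}\big].
$$

Given $(s,x,J)$, a case is kept with probability at least $p_0$. The law of $(s,x,J)$ among kept cases is therefore at least $p_0$ times its original law, which proves (3). The last claim is the binomial Chernoff bound. ∎

## B Proof of the Nuisance Barrier

Let $N=\lfloor\log_8(1/\delta)\rfloor\ge1$ and $k'=\lfloor k/(LN)\rfloor\ge2|\Gamma|$. A *block* is a run of $L$ consecutive periods of one clock. On each clock choose $Nk'$ disjoint blocks, and divide them into $N$ *regions* of $k'$ blocks. We make the same construction independently in each region. Blocks are treated as abstract labels until Step 6.

A *type* $\tau$ consists of one block from each clock and an exposure history $x_\tau$, whose vector of increments is $z_\tau$. Each block $v$ carries a *slope* $u_v\in[-H,H]^{L-1}$, which lists the increments of the clock effect inside it. All other increments are zero. The outcome law of $\tau$ is determined by the increments of its logarithm,

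$$
\ell_\tau=\beta z_\tau+\sum_{v\in\tau}u_v .
$$

Call a set of types *neutral* if every assignment of vectors $\ell_\tau\in[-\zeta,\zeta]^{L-1}$ to its members is realized by some slopes with $\beta=b$, and by some slopes with $\beta=-b$. A union of neutral sets on disjoint blocks is neutral.

**Step 1: two base models.** By König's theorem, the edges of $\Gamma$ split into $d$ perfect matchings. Regard the edges of the $j$th matching as blocks of clock $j$, and regard the nodes as types. Let $f(\tau)=\pm1$ indicate the side of the bipartition. An unmarked node has $x_\tau=0$. A marked node has $x_\tau=\chi_{\sigma(\tau)}$ if $f(\tau)=1$, and $x_\tau=1-\chi_{\sigma(\tau)}$ otherwise. The *mirror* of $\Gamma$ is obtained by replacing $f$ with $-f$.

Each block joins opposite sides, so $\sum_\tau f(\tau)\sum_{v\in\tau}g_v=0$ for any vectors $g_v\in\mathbb R^L$. The function $\operatorname{var}$ is convex, even, and unchanged by adding constants. Hence

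$$
\frac1{|\Gamma|}\sum_\tau\operatorname{var}\Big(x_\tau-\sum_{v\in\tau}g_v\Big)\ \ge\ \operatorname{var}\Big(\frac1{|\Gamma|}\sum_\tau f(\tau)x_\tau\Big)=\kappa_\Gamma. \tag{8}
$$

Next, any set $A$ whose connected components have fewer than $r$ nodes is neutral. To see this, fix a coordinate $i$ and view $u_v(i)$ as a flow along $v$ from the positive side to the negative side. The required net outflow at $\tau\in A$ is

$$
f(\tau)\ell_\tau(i)-\beta\,\mathbf 1\{\sigma(\tau)=i\}.
$$

We use Gale's (1957) theorem, with the nodes outside $A$ merged. It says that a flow bounded by $H$ in absolute value, with prescribed outflows on $A$, exists exactly when the prescribed total on every $A'\subseteq A$ is at most $H|\partial A'|$ in absolute value. Summing (2) over the components of $A'$ verifies this condition. The same conclusions hold for the mirror.

In particular, there are slopes $u^0$ such that $\ell^0_\tau:=bz_\tau+\sum_{v\in\tau}u_v^0$ vanishes at every marked node. Let $\nu$ be the largest multiple of $2|\Gamma|$ not exceeding $k'$, so that $\nu\ge k'/2$. Let $G$ consist of equally many disjoint copies of $\Gamma$ and of its mirror, with $\nu$ nodes in total. It uses $\nu/2$ blocks per clock.

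Under hypothesis $\pm$, take $\beta=\pm b$, with slopes $\pm u^0$ on the copies and $\mp u^0$ on the mirrors. Marked nodes then have uniform outcomes under both hypotheses. An unmarked node and its mirror have the same exposure, and changing the hypothesis exchanges their outcome laws. Consequently, for a uniformly chosen type in $G$,

$$
\text{the law of }(x,T)\text{ is the same under both hypotheses.} \tag{9}
$$

**Step 2: the logarithm of the sample law.** Record a case as its blocks, exposure and outcome. A *pattern* is a finite multiset of cases, up to renaming the blocks within each clock. Multiply two patterns by placing them on disjoint blocks. The absolutely summable complex combinations of patterns then form a commutative Banach algebra under the $\ell^1$ norm. Its unit $1$ is the empty pattern. Pattern laws have norm one, and laws of independent samples on disjoint blocks multiply.

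Fix a hypothesis. Let $\Pi(t)$ be the pattern law when each type of $G$ independently produces $\mathrm{Poisson}(t)$ cases. For a nonempty connected set $A$ of nodes and a complex number $t$, define

$$
w_A(t)=\sum_{(n_\tau)_{\tau\in A}\ge1}\ \Big(\prod_{\tau\in A}\frac{t^{n_\tau}}{n_\tau!}\Big)\,\mathrm{Law}(\text{pattern of }n_\tau\text{ cases of each type }\tau\in A).
$$

Then $\|w_A(t)\|\le(e^{|t|}-1)^{|A|}$. For a node set $U$, let $\Xi_U$ be the sum of $\prod_A w_A$ over all families of disjoint, pairwise nonadjacent, connected subsets of $U$. Splitting the set of sampled types into components gives $\Pi(t)=e^{-\nu t}\,\Xi_G$. For $\tau\in U$,

$$
\Xi_U=\Xi_{U\setminus\tau}+\sum_{\tau\in A\subseteq U}w_A\,\Xi_{U\setminus\bar A},
$$

where $A$ ranges over connected sets and $\bar A$ is $A$ together with its neighbors.

Choose $t_0\in(0,1/4]$ with $\sum_{j\ge1}\{d^22^{d+1}(e^{t_0}-1)\}^j\le1/2$. We claim that for $|t|\le t_0$ every $\Xi_U$ is invertible and

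$$
\|\Xi_U\,\Xi_{U\setminus\tau}^{-1}-1\|\le1/2 .
$$

Induct on $|U|$. By the inductive hypothesis, deleting one node from a smaller set gives a ratio of norm at most $2$. Thus $\|\Xi_{U\setminus\bar A}\,\Xi_{U\setminus\tau}^{-1}\|\le2^{(d+1)|A|}$. At most $d^{2j}$ connected sets of size $j$ contain $\tau$, since each is traced by a walk around a spanning tree. The recursion and the choice of $t_0$ now prove the claim.

Add the nodes of $G$ one at a time. Each ratio has a power-series logarithm of norm at most $\log2$. Therefore $\Pi(t)=\exp\Psi(t)$, where $\Psi$ is analytic, $\Psi(0)=0$, and $\|\Psi(t)\|\le\nu$ for $|t|\le t_0$. Restoring the sign of the hypothesis and applying Cauchy's estimate gives

$$
\Psi^+(t)-\Psi^-(t)=\sum_{j\ge2}t^j\Delta_j,\qquad\|\Delta_j\|\le2\nu t_0^{-j}. \tag{10}
$$

The linear term vanishes by (9).

The coefficient of $t^j$ in $\Pi$ involves only patterns of at most $j$ cases from $G$. Expanding the logarithm shows that $\Delta_j$ is a finite real combination of products of such patterns, with at most $j$ cases in total. For $j<r$, the types in each product form a neutral set by Step 1. The coefficients of $\Delta_j$ sum to zero, because those of $\Pi(t)$ sum to one for every $t$. We may thus write

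$$
\Delta_j=\sum_{F\ne1}c_F(F-1),\qquad\sum_F|c_F|\le2\nu t_0^{-j}. \tag{11}
$$

**Step 3: from patterns to masks.** A *mask* $\rho$ is a law for one case whose types form a neutral set and whose outcome laws satisfy $\|\ell_\tau\|_\infty\le\zeta$. A mask can be realized under either hypothesis. Let $P_i(\rho)$ be the pattern law of $i$ independent draws from $\rho$.

Consider a pattern $F$ in (11), with $j<r$, and let $j'\le j$ be its number of cases. Put $\eta=\min\{1/2,\zeta/(2L)\}$. Let $Q_0$ be the uniform law on outcomes, let $\mathbf e_l$ be the point mass at $l$, and set $Q_l=(1-\eta)Q_0+\eta\,\mathbf e_l$. Every mixture of $Q_0,\dots,Q_L$ has log increments of absolute value at most $\zeta$. Substitute

$$
\mathbf e_l=\eta^{-1}Q_l-(\eta^{-1}-1)Q_0
$$

for the outcome of each case of $F$. This writes $F$ as a combination, with total absolute coefficient at most $(2/\eta)^{j'}$, of pattern laws of independent draws from laws $\rho_1,\dots,\rho_{j'}$.

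Such a pattern law is symmetric and multilinear in the $\rho_i$. By polarization it equals

$$
\frac1{j'!}\sum_{\varnothing\ne I\subseteq\{1,\dots,j'\}}(-1)^{j'-|I|}\,|I|^{j'}\,P_{j'}\Big(\frac1{|I|}\sum_{i\in I}\rho_i\Big).
$$

Each average is a mask with at most $j$ types. So $F$ is a combination of laws $P_{j'}(\rho)$ with total absolute coefficient at most $(4e/\eta)^j$. The coefficients sum to one, and hence $F-1$ is the same combination of the $P_{j'}(\rho)-1$.

Define the finite differences $D_i(\rho)=\sum_{l=0}^i\binom il(-1)^{i-l}P_l(\rho)$, which have norm at most $2^i$. Let $\Pi_\rho(\lambda)$ be the pattern law of $\mathrm{Poisson}(\lambda)$ draws from $\rho$. Then

$$
P_{j'}(\rho)-1=\sum_{i=1}^{j'}\binom{j'}iD_i(\rho),\qquad
\frac{\Pi_\rho(\lambda)-1}{\lambda}=\sum_{i\ge1}\frac{\lambda^{i-1}}{i!}D_i(\rho). \tag{12}
$$

**Step 4: interpolation in the sampling rate.** Let $R=r-2$ and $y_m=1+m^2$ for $0\le m\le R$. Let $\mathcal L_m$ be the Lagrange basis polynomials for these points. The product $\prod_{m'\ne m}|y_{m'}-y_m|$ equals $(R!)^2$ for $m=0$ and $(R-m)!(R+m)!/2$ otherwise. It is therefore at least $(R!)^2/2$. Also,

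$$
\prod_my_m\le(R!)^2\prod_{m\ge1}(1+m^{-2})\le4(R!)^2 .
$$

Hence $|\mathcal L_m(0)|\le8/y_m$. We have $\mathcal L_m(y)=\mathcal L_m(0)\prod_{m'\ne m}(1-y/y_{m'})$ and $\sum_m1/y_m\le3$. It follows that

$$
\sum_m\big|[y^{i-1}]\mathcal L_m\big|\le\frac{24\cdot3^{i-1}}{(i-1)!},
$$

where $[y^{i-1}]$ extracts a coefficient.

Take $\lambda_0>0$ with $4e\lambda_0r\le1/2$. For $\lambda\le\lambda_0r^2$ and $i\ge r$, the $i$th term of the second series in (12) has norm at most

$$
\frac{(2\lambda)^{i-1}}{(i-1)!}\le(4e\lambda_0r)^{i-1}.
$$

That series is thus a polynomial of degree at most $R$ plus a remainder of norm at most $\varrho=2(4e\lambda_0r)^{r-1}$. Interpolating at the rates $\lambda_0y_m$ gives, for $1\le i<r$,

$$
\Big\|D_i(\rho)-\sum_m\alpha_{im}\frac{\Pi_\rho(\lambda_0y_m)-1}{\lambda_0y_m}\Big\|\le\varrho\sum_m|\alpha_{im}|,
\qquad\sum_m|\alpha_{im}|\le24\,i\,(3/\lambda_0)^{i-1},
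$$

where $\alpha_{im}=i!\,\lambda_0^{1-i}[y^{i-1}]\mathcal L_m$.

Combine this with (11) and Step 3, using $\lambda_0\le1$. For $2\le j<r$ we obtain a finite index set $I_j$ and a representation

$$
t^j\Delta_j=\sum_{\iota\in I_j}c_\iota\frac{\Pi_{\rho_\iota}(\lambda_\iota)-1}{\lambda_\iota}+E_j, \tag{13}
$$

$$
\sum_{\iota\in I_j}|c_\iota|\le\nu t\,C_1^j(t/\lambda_0)^{j-1},\qquad\|E_j\|\le\varrho\sum_{\iota\in I_j}|c_\iota| .
$$

Here the $c_\iota$ are real, $\lambda_\iota\ge\lambda_0$, each $\rho_\iota$ is a mask with at most $j$ types, and $C_1$ depends only on $d,L,\zeta$.

**Step 5: adding the masks.** Choose $C_2\ge1$ with $\sum_{j\ge2}jC_1^jC_2^{1-j}\le\gamma/32$. Set

$$
C_3=\max\{8eC_2,\,4/t_0\},\qquad t=\frac{(8\nu)^{-1/r}}{C_3\,r},\qquad\lambda_0=C_2t .
$$

Then $t\le t_0/2$ and $4e\lambda_0r\le1/2$, and

$$
\sum_{j=2}^{r-1}j\sum_{\iota\in I_j}|c_\iota|\le\gamma\nu t/32. \tag{14}
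$$

For each $\iota$, independently add $\mathrm{Poisson}(|c_\iota|/\lambda_\iota)$ copies of $\rho_\iota$. Each copy lies on fresh blocks and produces cases at total rate $\lambda_\iota$. Add these copies under hypothesis $-$ if $c_\iota>0$, and under hypothesis $+$ if $c_\iota<0$. This multiplies the corresponding pattern law by

$$
\exp\big[\,|c_\iota|\{\Pi_{\rho_\iota}(\lambda_\iota)-1\}/\lambda_\iota\big].
$$

By (10) and (13), the resulting laws satisfy $\mathbb P_+=\mathbb P_-\exp(E)$, where

$$
\|E\|\le\varrho\nu t/32+4\nu(t/t_0)^r\le\nu(C_3rt)^r=1/8 .
$$

Their total variation distance is at most $(e^{1/8}-1)/2<1/8$.

By (14), the masks have expected total rate at most $\gamma\nu t/32$. Since $\lambda_\iota\ge t$, they use at most $\nu/32$ blocks per clock in expectation. Discard all masks if their total rate exceeds $\gamma\nu t$ or their total number of types exceeds $\nu/2$. The number of types obeys the same expectation bound as the number of blocks, so Markov's inequality bounds the probability of discarding by $3/32$. The two modified pattern laws are within total variation $1/2$. The construction now always fits in $k'$ blocks per clock.

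**Step 6: conclusion.** In each region, place the abstract blocks by independent uniform injections, one per clock. Let the design be proportional to the rates of all types in all regions. The copies of $G$ carry at least a fraction $1/(1+\gamma)$ of the design. By (8), every model so obtained belongs to $\mathcal M$. We have thus constructed two priors on $\mathcal M$, with $\beta=b$ and $\beta=-b$.

The placement is uniform. Given its pattern, the multiset of cases in a region therefore has the same law under both priors. Regions are independent, and in each one the overlap $1-\mathrm{TV}$ is at least $1/2$. Overlap is supermultiplicative under products, so the two errors of any test sum to at least $2^{-N}$.

Given the model, the randomly ordered cases form an i.i.d. sample of Poisson size, with mean at least $n_0=N\nu t$. Suppose that $n^*_{\mathrm{PACC}}\le n_0/2$. Since $b>\epsilon$, the sign of the learner's output is a test whose errors sum to at most $2(\delta+e^{-n_0/8})$. If $n_0\ge24N$, this is less than $4\cdot8^{-N}\le2^{-N}$, a contradiction. If $n_0<24N$, Proposition 1 already gives $n^*_{\mathrm{PACC}}\gtrsim n_0$.

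Finally, $n_0\asymp r^{-1}k^{1-1/r}\{\log(1/\delta)\}^{1/r}$, with constants free of $r$ and $\Gamma$. ∎

## C Proof of the General Sufficient Bound

By Lemma 1, it suffices to work with comparisons. Let $\pi(v)$ be the probability that a comparison contains the vertex $v$. Let $K(v,\cdot)$ be the law of a comparison given that it does. Vertices with $\pi(v)=0$ are ignored.

**Step 1: the profile risk.** Put $\varphi(y)=\log(1+e^{-y})$. For $|b|\le B$, define

$$
Q(b,w)=\mathbb E_\pi\,\varphi\Big(Y\Big\{bZ+\sum_jw(V_j)\Big\}\Big),\qquad\Phi(b)=\min_{\|w\|_\infty\le H}Q(b,w).
$$

The conditional logistic risk is minimized at the true log odds, and it is strongly convex on $[-B-dH,B+dH]$. With (3) at $\theta=0$, this gives $\Phi(b)-\Phi(\beta)\ge c(b-\beta)^2$. The function $\Phi$ is also $1$-Lipschitz.

Let $\gamma=c\epsilon^2/8$, and fix a grid in $[-B,B]$ with spacing at most $\gamma$. Suppose that $\Phi$ is estimated within $3\gamma$ at every grid point. The minimizer of the estimates then has excess risk at most $7\gamma$, so it is $\epsilon$-accurate. From now on, fix a grid point $b$.

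**Step 2: a finite tree.** Use the Hilbert norm $\|w\|^2=\sum_v\pi(v)w(v)^2$. In this norm, the gradient of $Q(b,\cdot)$ is $d$-Lipschitz, and projection onto the constraint set is clipping to $[-H,H]$. Projected gradient descent from $w_0=0$ is

$$
w_{i+1}(v)=\operatorname{clip}\Big[w_i(v)-\frac1d\,\mathbb E_{K(v,\cdot)}\,Y\varphi'\Big(Y\Big\{bZ+\sum_jw_i(V_j)\Big\}\Big)\Big].
$$

For a convex function with $d$-Lipschitz gradient and constrained minimizer $w^*$, the gap after $i$ such steps is at most $d\|w_0-w^*\|^2/(2i)$ (Beck and Teboulle, 2009, Theorem 3.1). Here this is at most $d^2H^2/(2i)$.

Define a random approximation $\widetilde w_i(v)$ recursively, starting from $\widetilde w_0=0$. Replace the expectation in the update by an average of $A$ fresh draws from $K(v,\cdot)$. Replace each value of $w_i$ by an independent recursive call. The errors $e_i=\sup_v\mathbb E|\widetilde w_i(v)-w_i(v)|$ satisfy $e_{i+1}\le2e_i+A^{-1/2}$, because $|\varphi'|\le1$ and $|\varphi''|\le1/4$. Hence $e_i\le2^iA^{-1/2}$.

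Draw a comparison $O_0\sim\pi$, and let $F$ be its loss at $(b,\widetilde w_i)$. Taking first $i$ and then $A$ to be large constants gives $|\mathbb EF-\Phi(b)|\le\gamma$.

The variable $F$ is a known bounded function of a constant number of comparisons $O_0,\dots,O_m$. For $i\ge1$, the comparison $O_i$ is drawn from $K(v_i,\cdot)$, where $v_i$ is the vertex of a fixed earlier comparison on a fixed clock. By induction, each $O_i$ has marginal law $\pi$. Thus $P(v_i=v)=\pi(v)$ for each vertex $v$ of that clock.

**Step 3: signed weights.** For an integer $D\ge1$, let

$$
\omega(i)=1-\frac{(-D)_i}{(3/2)_i},
$$

where $(a)_i$ is the rising factorial. Then $\omega(0)=0$, $\omega(i)=1$ for $i>D$, and $|\omega|\le W:=2^{D+1}$. Write $\mathbb E\,\omega(\mathrm{Poisson}(\lambda))=1-\psi(\lambda)$. Kummer's identity, ${}_1F_1(a;c;\lambda)=e^\lambda\,{}_1F_1(c-a;c;-\lambda)$, gives

$$
\psi(\lambda)=\sum_{i\ge0}\frac{(D+3/2)_i}{(3/2)_i}\frac{(-\lambda)^i}{i!}=\mathbb E\,\frac{\sin(2\sqrt{\lambda X})}{2\sqrt{\lambda X}},\qquad X\sim\mathrm{Gamma}(D+3/2,1).
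$$

The last equality uses $\mathbb EX^i=(D+3/2)_i$ and $(2i+1)!=4^i\,i!\,(3/2)_i$. Since $\mathbb EX^{-1}=1/(D+1/2)$, we obtain

$$
|\psi(\lambda)|\le\min\{1,(\lambda D)^{-1/2}\}. \tag{15}
$$

Take one batch of $n$ comparisons, with empirical law $\widehat\pi$. Take $m$ further independent batches, each of size $\mathrm{Poisson}(n)$. Let $N_{iv}$ count the comparisons in batch $i$ that contain $v$. Define $\widehat K_i(v,\cdot)$ as $\omega(N_{iv})$ times their empirical law, and as zero if $N_{iv}=0$. Its mean is

$$
\bar K(v,\cdot)=\{1-\psi(n\pi(v))\}K(v,\cdot).
$$

Our estimate $\widehat\Phi(b)$ is the integral of $F$ against $\widehat\pi\widehat K_1\cdots\widehat K_m$. Let $\bar\Phi(b)$ be its integral against $\pi\bar K\cdots\bar K$. By (15) and Cauchy–Schwarz,

$$
|\bar\Phi(b)-\mathbb EF|\lesssim\sum_{i=1}^m\mathbb E|\psi(n\pi(v_i))|\lesssim\sqrt{\frac{k}{nD}} .
$$

This is at most $\gamma$ for $D=\lceil C_1k/n\rceil$ with $C_1$ a large constant.

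**Step 4: concentration.** Telescope $\widehat\Phi(b)-\bar\Phi(b)$ into $m+1$ terms. In term $i$, the earlier factors are replaced by their means, factor $i$ is centered, and the later factors remain empirical. Condition on the later batches. For $i\ge1$, integrating out the other comparisons gives

$$
\sum_v\pi(v)\,(\widehat K_i-\bar K)(v,\xi_v),\qquad\|\xi_v\|_\infty\le\Lambda:=CW^m,
$$

for functions $\xi_v$ that do not depend on batch $i$. The sum runs over the vertices of one clock. Its terms are centered, and they are independent by Poisson splitting.

Let $\lambda=n\pi(v)$ and $U_v=(\widehat K_i-K)(v,\xi_v)$, so that $|U_v|\le2W\Lambda$. We claim that

$$
P(|U_v|>y)\le3\exp\Big(-\frac{\lambda y^2}{32DW^2\Lambda^2}\Big).
$$

It suffices to consider $y<2W\Lambda$. If $\lambda\le2D$, the right side exceeds one. Otherwise $N_{iv}\ge\lambda/2>D$, except with probability $e^{-\lambda/8}$. On that event $\omega(N_{iv})=1$, and Hoeffding's inequality gives the bound $2\exp\{-\lambda y^2/(4\Lambda^2)\}$. Adding the two probabilities proves the claim.

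Thus $U_v-\mathbb EU_v$ is sub-Gaussian with variance proxy $O(DW^2\Lambda^2/\lambda)$. Summing with the weights $\pi(v)^2$ shows that term $i$ has variance proxy $O(DW^2\Lambda^2/n)$. Hoeffding's inequality gives the same bound for term $0$. With probability at least $1-\delta/2$, simultaneously over the grid,

$$
|\widehat\Phi(b)-\bar\Phi(b)|^2\le e^{C_2D}\,\frac{\log(1/\delta)}n. \tag{16}
$$

**Step 5: conclusion.** Let $y=k/\log(1/\delta)$ and $n=\lceil C_3k/\log(1+y)\rceil$, with $C_3\ge2C_1C_2$. Then $e^{C_2D}\le e^{C_2}\sqrt{1+y}$. Since $\log(1+y)\le y/\sqrt{1+y}$, the right side of (16) is at most $e^{C_2}/C_3$. This is at most $\gamma^2$ for large $C_3$, so the total estimation error is at most $3\gamma$.

We have $n\ge C_3\log(1/\delta)$. The batches therefore contain $O(n)$ comparisons, except with probability $\delta/4$. Lemma 1 supplies these from $O(n)$ cases, except with a further probability $\delta/4$. ∎

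## D Proof for Two Clocks

### D.1 Finding chains

**Lemma 2.** For every integer $N\ge1$, a sample of $C(k^{1-1/r}N^{1/r}+N)$ comparisons contains $N$ chains that share no comparison, except with probability $re^{-N}$.

**Proof.** Orient each comparison by a fair coin. This gives a random arc $(v,w,z)$ with tail $v$, head $w$ and gain $z$. Its law is invariant under the reversal $(v,w,z)\mapsto(w,v,-z)$. Let $p$ be the common law of the tail and the head.

Fix an integer $K\ge k$ and a constant $\gamma\in(0,1)$, both chosen below. Give each vertex the capacity $c(v)=\lfloor Kp(v)\rfloor+1$, so that $\sum_vc(v)\le3K$. Call a set of arcs with tail $v$ *large* if its probability is at least $\gamma c(v)/K$.

*Step 1: many good starting points.* Set $g_0=0$. Let $g_{i+1}(v)$ be the largest positive integer $y$ for which the arcs from $v$ with $z+g_i(w)\ge y$ form a large set. If there is no such integer, let $g_{i+1}(v)=0$. Then $0\le g_i\le i$. By maximality,

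$$
z+g_i(w)\le g_{i+1}(v) \tag{17}
$$

except on a set of arcs of probability at most $3\gamma$.

We claim that $p\{g_r>M\}\ge\gamma$ when $\gamma$ is small enough. Suppose not, and put $\bar g=r^{-1}\sum_{i<r}g_i$. Summing (17) over $i<r$ gives $z+\bar g(w)-\bar g(v)\le M/r$, except with probability $(3r+1)\gamma$. The left side changes sign under reversal. Its absolute value is therefore at most $M/r$, except with probability $8r\gamma$, and it is always at most $r$.

Apply (3) with $g=\bar g$ on age vertices and $g=-\bar g$ on calendar vertices. This gives

$$
q^2\le(M/r)^2+8r^3L\gamma/p_0 .
$$

Since $M/r<q$ by (5), this fails for a small enough constant $\gamma$, which we now fix.

*Step 2: growing walks.* Call a walk *$i$-good* if it has at most $i$ arcs and its total gain plus $g_{r-i}(\text{last vertex})$ exceeds $M$. Use $r$ batches, each of $n\le K$ comparisons, and put

$$
X_i=\gamma K\{\gamma n/(8K)\}^i .
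$$

After $i$ batches we maintain at least $X_i$ walks that are $i$-good and share no comparison, with at most $c(v)$ of them ending at any vertex $v$. For $i=0$, place $c(v)$ empty walks at each vertex with $g_r(v)>M$. Step 1 shows that there are at least $X_0$ of them.

Suppose that the walks for stage $i<r$ are available. If at least $X_{i+1}$ already have gain above $M$, keep those. Otherwise, call a walk *waiting* if its gain is at most $M$. A waiting walk ends at a vertex $v$ with $g_{r-i}(v)>0$. The arcs from $v$ with $z+g_{r-i-1}(w)\ge g_{r-i}(v)$ form a large set, and each of them extends the walk to an $(i+1)$-good one.

Scan the next batch. Accept an arc if it extends a waiting walk in this way and fewer than $c(w)$ accepted arcs have the same head $w$. The extended walk stops waiting.

While fewer than $X_{i+1}$ arcs have been accepted, at least $X_i-2X_{i+1}\ge X_i/2$ walks are waiting. Their end vertices have total capacity at least $X_i/2$. Extending arcs therefore have probability at least $\gamma X_i/(2K)$. Arcs into heads that have reached capacity have probability at most $X_{i+1}/K\le\gamma X_i/(8K)$. The conditional probability of acceptance is thus at least

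$$
\gamma X_i/(4K)=2X_{i+1}/n .
$$

By comparison with a binomial variable, the stage fails with probability at most $e^{-X_{i+1}/4}$.

*Step 3: the sample size.* Let $N'=\lceil N(8/\gamma)^{r+1}\rceil$, $K=\max\{k,N'\}$ and $n=\lceil K^{1-1/r}(N')^{1/r}\rceil$. Then $n\le K$ and $X_i\ge X_r\ge8N$ for all $i\le r$. An $r$-good walk has gain above $M$. Gains change by at most one per step, so some initial segment of the walk is a chain. ∎

### D.2 Proof of Theorem 2

**Upper bound.** Apply Lemma 2 with $N=\lceil C\log(1/\delta)\rceil$. A maximal family meets each of the $N$ disjoint chains, so it has at least $N/r$ members. Condition on all vertices and gains. The responses on different members are then independent, and both probabilities in (6) are at least $p_0^r$. Summing the probabilities in (6) over the family gives

$$
\big|\log(\mathbb EN_+/\mathbb EN_-)-(M+1)\beta\big|\le2H .
$$

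The slack $\eta=(M+1)\epsilon-2H$ is positive. For large $C$, Chernoff's bound gives $|\log(N_\pm/\mathbb EN_\pm)|\le\eta/2$ for both signs, except with probability $\delta/4$. Then $|\widehat\beta-\beta|\le\epsilon$. Lemmas 1 and 2 each add a failure probability of at most $\delta/4$.

**Lower bound.** If $M=0$, then $r=1$ and Proposition 1 applies. Let $M\ge1$. Since $\kappa\le1/20$, we have $q\le1/L$, and hence $r-1\ge ML$.

Choose a word of length $r-1$ that contains each label $1,\dots,L-1$ exactly $M$ times and has zeros elsewhere. It contains at least one zero. Write this word twice around a cycle $\Gamma$ with $2(r-1)$ nodes.

A connected set $A$ of fewer than $r$ nodes is a path. It has $|\partial A|=2$ and contains each nonzero label at most $M$ times. Since $2H/\epsilon$ is not an integer, we may choose

$$
\epsilon<b<\min\{B,\,2H/M\},\qquad\zeta=(2H-bM)/r .
$$

Then $\Gamma$ is $(r,b,\zeta)$-opaque. Moreover, $\sum_{i\ge1}\chi_i(l)=l-1$, so

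$$
\kappa_\Gamma=\Big(\frac M{r-1}\Big)^2\,\frac{L^2-1}{12}>\kappa .
$$

The inequality is strict because $M/q$ is not an integer, so that $r-1<M/q$.

For $k\ge L|\Gamma|\log(1/\delta)$, Propositions 1 and 2 give the two terms of the lower bound. For smaller $k$, the claimed rate is $O(\log(1/\delta))$, and Proposition 1 suffices. ∎

## E Proof for Three or More Clocks

**Coarse accuracy.** Let $\epsilon>dH$. Inequality (3), with $g=0$ and $\theta=0$, gives $\pi(Z\ne0)\ge p_0q^2/L$. On this event, the conditional log odds of $ZY=1$ lie in $[\beta-dH,\beta+dH]$. The pooled log odds therefore lie in the same interval. Their empirical version is $\epsilon$-accurate with $O(\log(1/\delta))$ cases. Proposition 1 gives the matching lower bound.

**Graphs of high girth.** Under either of the two conditions of Theorem 3, the upper bound is Theorem 1. For the lower bound, put $y=k/\log(1/\delta)$. If $y<8Ld^3$, the claimed rate is $O(\log(1/\delta))$, and Proposition 1 applies. Otherwise let

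$$
r=\lfloor\log_d\{y/(8L)\}\rfloor\ge3 .
$$

For all $d,r\ge3$, there is a $d$-regular graph of girth at least $r$ with at most $4d^r$ nodes (Erdős and Sachs, 1963). Let $\Gamma$ be its bipartite double cover. Then $\Gamma$ has girth at least $r$ and $L|\Gamma|\le y$. Every connected set $A$ of fewer than $r$ nodes induces a tree, so

$$
|\partial A|=(d-2)|A|+2. \tag{18}
$$

We now mark an independent set of nodes with the label $\lfloor L/2\rfloor$. If this set is a fraction $\alpha$ of the nodes, then $\kappa_\Gamma\ge2\alpha^2/9$.

**Condition 1.** Mark one side of the bipartition. Then $\kappa_\Gamma\ge1/18\ge(10/9)\kappa$. Choose $\epsilon<b<\min\{B,(d-2)H\}$ and $\zeta=(d-2)H-b$. Condition (2) follows from (18).

**Condition 2.** Mark a maximal set of nodes at pairwise distance at least five. A ball of radius four has at most $d^4$ nodes, so $\alpha\ge d^{-4}$ and $\kappa_\Gamma\ge(10/9)\kappa$. Choose $\epsilon<b<\min\{B,dH\}$ and $\zeta=H-b/d$.

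Let a connected set $A$ with $|A|<r$ contain $m$ marked nodes. If $m\le1$, then $dm\le|\partial A|$ by (18). If $m\ge2$, the balls of radius two around these nodes are disjoint, and each contains at least three nodes of $A$. In that case $dm\le d|A|/3\le|\partial A|$. In both cases,

$$
bm+\zeta|A|\le(b/d+\zeta)\,|\partial A|=H|\partial A|,
$$

which is (2).

**Conclusion.** Under either condition, $\Gamma$ is $(r,b,\zeta)$-opaque, and $b$ and $\zeta$ do not depend on $r$. The choice of $r$ gives $y^{1/r}=O(1)$ and $r\lesssim\log(1+y)$. Proposition 2, with $\gamma=1/9$, yields

$$
n^*_{\mathrm{PACC}}(\epsilon,\delta)\ \gtrsim\ \frac{k}{r\,y^{1/r}}\ \gtrsim\ \frac{k}{\log\{1+k/\log(1/\delta)\}} .
$$

This proves Theorem 3. ∎
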